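# Sharp Worst-Case Convergence Estimates for the Generalized Arrow-Hurwicz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Arrow-Hurwicz method of Du and Huang for nonlinear saddle-point problems of Navier-Stokes type, when the leading form is symmetric or its skew part is treated implicitly. For small data we find the exact set of parameters giving geometric convergence uniformly over all such problems. This set governs the method near the solution, and from every initial guess once the advecting velocity is truncated by a scalar factor. For the untruncated method started from the Stokes solution, we replace small data by energy stability and give parameters for which the iteration count is at most linear in the condition number $\kappa$ of the constraint. In the worst case, no choice of parameters improves this rate by more than an absolute factor, while the parameters admitted by Du and Huang need at least order $\kappa^2$ iterations.

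**AMS subject classifications:** 65N22, 65N30, 65J15, 76D05

**Key words:** Nonlinear saddle-point problems, Arrow-Hurwicz method, parameter region, convergence rate, energy stability.

## 1 Introduction

We consider the iterative solution of the following problem, posed in real Hilbert spaces $V$ and $Q$ of any dimension, with $f\in V'$.

**Problem P.** Find $(u,p)\in V\times Q$ such that
$$a_0(u,v)+N(u;u,v)-b(v,p)=\langle f,v\rangle\quad\forall v\in V,\tag{1.1}$$
$$b(u,q)=0\quad\forall q\in Q.\tag{1.2}$$

The bilinear form $a_0$ is bounded and coercive. We take its symmetric part as the inner product $(\cdot,\cdot)$ of $V$, with norm $\|\cdot\|$, and denote its skew part by $a_t$. The form $N$ is trilinear and skew in its last two arguments, and $b(v,q)=(Bv,q)_Q$. We assume
$$|a_t(v,w)|\le\omega\|v\|\|w\|,\qquad |N(u;v,w)|\le\mathcal N\|u\|\|v\|\|w\|,\tag{1.3}$$
$$\beta\|q\|_Q\le\|B^Tq\|\le\alpha_2\|q\|_Q,\qquad |\langle f,v\rangle|\le U\|v\|\quad\forall v\in V_{\ker}:=\ker B,\tag{1.4}$$
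with $\omega\ge0$ and $\mathcal N,\beta,\alpha_2,U>0$. Set
$$\Lambda=\mathcal NU,\qquad \kappa=\alpha_2/\beta,\qquad R_*=\omega+\Lambda .$$
The steady Navier-Stokes and magnetohydrodynamics (MHD) equations and many of their discretizations have this form, with $\omega=0$ (cf. [8]).

The Arrow-Hurwicz method alternates a velocity step of length $\rho$ and a pressure step of length $\rho/\alpha$. For its iterates $(u^n,p^n)$ we write
$$\sigma=\rho^2\alpha_2^2/\alpha,\qquad \mathcal E_n=\|u^n-u\|^2+\alpha\|p^n-p\|_Q^2 .$$
Temam [15] proved convergence for the Navier-Stokes equations, and Chen, Huang and Sheng [5] obtained a mesh-independent geometric rate. Du and Huang [8, Theorem 3.1] extended this to problem P. They proved a contraction estimate which gives
$$\mathcal E_n\le C\gamma^n\mathcal E_0\quad(n\ge0),\qquad \gamma<1,\tag{1.5}$$
when $\Lambda<1$ and the parameters satisfy a condition that implies
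$$\sigma<2\bigl(1-|1-\rho|-\rho\Lambda\bigr).\tag{1.6}$$

Badea [1, Theorem 4.1] recently treated convex constraints and inhomogeneous data, with explicit rates valid after finitely many steps. For problem P his conditions imply $\sigma<\rho$. His statement assumes uniqueness in place of small data; the examples in Section 4 show that uniqueness alone does not give (1.5) uniformly. Other works modify the scheme by an implicit grad-div term or by Anderson acceleration [9, 10, 14], and their convergence analysis assumes small data.

In the linear symmetric case, the exact region $\sigma<2(2-\rho)$ and the optimal parameters are known from Bai, Parlett and Wang [2]. A related local acceleration for alternating gradient descent-ascent appears in [16]. These spectral arguments do not cover the nonlinear iteration, whose convection operator changes at every step and need not commute with $B^TB$.

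We improve the theorem of [8] in three ways. When $a_0$ is symmetric, our untruncated method is exactly that of [8]. Otherwise we treat $a_t$ implicitly, for the reason given in Remark 4.2.

1. **The exact region.** For $\Lambda<1$ we replace (1.6) by $\sigma<\Sigma(R_*)$, with $\Sigma$ defined in (3.3). This condition is necessary and sufficient for (1.5) to hold uniformly over the problem class, either near the solution or, after truncating the advecting velocity, from every initial guess (Theorems 3.1 and 4.1). As $\rho\to0$, the bound in (1.6) tends to zero and $\Sigma(R_*)$ does not. For the untruncated method with the Stokes start, we obtain a sufficient condition strictly weaker than (1.6) for every $\rho<1$.

2. **Large data.** The hypothesis $\Lambda<1$ can be replaced by the energy stability condition (2.1), with a margin $\delta>0$. Then $\Lambda$ may be arbitrarily large, provided the parameters are chosen accordingly (Theorem 3.2).

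3. **The optimal order of the rate.** Under energy stability, with $L=1+\omega+6\Lambda$, explicit parameters give
$$\gamma=1-\frac{\delta^2}{30\kappa L^2}$$
for the untruncated method with the Stokes start. In the worst case, no parameters improve $1-\gamma$ by more than an absolute factor, and all parameters with $\sigma\le2\rho$ give only $1-\gamma=O(\kappa^{-2})$ (Theorems 3.2 and 4.2). The latter include those admitted in [1, 8].

The lower bounds concern this two-parameter method on the abstract class. They do not apply to a particular flow, or to the modified schemes of [9, 10, 14], which can be faster at the price of a penalized velocity solve.

Several of our tools have precedents. The cross term in Lemma 3.2 is the modified energy of alternating schemes (cf. [3]), and the corrector in Lemma 3.3 is borrowed from hypocoercivity [7]. Optimizing a multiplier against quadratic constraints is in the spirit of [11]. The truncation resembles that of the globally modified Navier-Stokes equations [4].

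Section 2 discusses solvability. Section 3 contains the convergence analysis, and Section 4 proves its sharpness. Applications and conclusions follow in Sections 5 and 6.

## 2 Existence and uniqueness of the solution to problem P

In [8], the constants refer to a norm in which $a_0$ has coercivity and continuity constants $\alpha_0\le\alpha_1$. In terms of the constants used there, one may take our $\mathcal N,U,\alpha_2,\beta$ to be
$$\alpha_0^{-3/2}\mathcal N,\qquad \alpha_0^{-1/2}\|f\|_{V'},\qquad \alpha_0^{-1/2}\alpha_2,\qquad \alpha_1^{-1/2}\beta .$$
With this choice our $\Lambda$ equals theirs, and their condition (3.4), divided by $\alpha_0$, implies (1.6).

By [8, Theorem 2.2], problem P has a unique solution if $\Lambda<1$. Only the restriction of $f$ to $V_{\ker}$ matters here, since the rest of $f$ is absorbed in the pressure. Testing (1.1) with $u$ shows that every solution satisfies $\|u\|\le U$.

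We call a solution **energy stable** if, for some $\mu\in(0,1)$,
$$N(v;u,v)\ge-\mu\|v\|^2\quad\forall v\in V,\tag{2.1}$$
and we put $\delta=1-\mu$. This is Serrin's criterion [13], imposed on all of $V$. Section 5 treats the case where it holds only on $V_{\ker}$. Inequality (2.1) always holds with $\mu=\Lambda$, so small data imply energy stability.

**Lemma 2.1.** *An energy stable solution is the only solution of problem P.*

*Proof.* Let $(\tilde u,\tilde p)$ be another solution and $v=\tilde u-u$. Subtracting the equations and testing with $v$ gives $0=\|v\|^2+N(v;u,v)\ge\delta\|v\|^2$. Hence $\tilde u=u$, and (1.4) gives $\tilde p=p$. ∎

When $\Lambda\ge1$, the existence of a solution is part of our hypotheses.

## 3 The generalized Arrow-Hurwicz method and convergence rate analysis

### 3.1 The method

**Algorithm 1.** Fix $\rho,\alpha>0$.

*Step 1 (Stokes start).* Let $(u^0,p^0)$ solve (1.1)-(1.2) with $N$ omitted.

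*Step 2.* For $n\ge0$, put $w^n=u^n$ and solve, for all $v\in V$ and $q\in Q$,
$$\rho^{-1}(u^{n+1}-u^n,v)+(u^n,v)+a_t(u^{n+1},v)+N(w^n;u^{n+1},v)=b(v,p^n)+\langle f,v\rangle,\tag{3.1}$$
$$\alpha(p^{n+1}-p^n,q)_Q+\rho\, b(u^{n+1},q)=0.\tag{3.2}$$

**Algorithm 2.** Proceed as in Algorithm 1, with $w^n=\min\{1,U/\|u^n\|\}\,u^n$.

Equation (3.1) is uniquely solvable by the Lax-Milgram lemma. Algorithm 2 costs one additional norm evaluation per step. We shall also consider both algorithms with other initial pairs.

Write $\eta=1-\rho$. For $\Lambda<1$ and $R>0$, define
$$\mathcal D_R=\{1+is+k:\ s\in[-R,R],\ k\in\mathbb C,\ |k|\le\Lambda\},$$
$$\Psi(\zeta)=2\rho\operatorname{Re}\zeta+4\eta\frac{(\operatorname{Re}\zeta)^2}{|\zeta|^2},\qquad \Sigma(R)=\min_{\zeta\in\mathcal D_R}\Psi(\zeta).\tag{3.3}$$
The function $\Sigma$ is continuous and nonincreasing. If $\rho\ge1$, the minimum is attained at $\zeta=1-\Lambda$, so $\Sigma(R)=2(2-\rho-\rho\Lambda)$. This is the bound in (1.6). If $\rho<1$, the bound in (1.6) is $2\rho(1-\Lambda)$, whereas
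$$\Sigma(R)\ge2\rho(1-\Lambda)+\frac{4(1-\rho)(1-\Lambda)^2}{(1-\Lambda)^2+(R+\Lambda)^2}.\tag{3.4}$$

### 3.2 Some basic estimates

Put $E^n=u^n-u$, $e^n=p^n-p$, $d^n=E^{n+1}-E^n$ and $\hat\alpha=\alpha/\beta^2$. Define the skew operator $S_n$ and the vector $k^n$ by
$$(S_nv,w)=a_t(v,w)+N(w^n;v,w),\qquad (k^n,v)=N(w^n-u;u,v).$$
Subtracting (1.1)-(1.2) from (3.1)-(3.2) gives
$$\eta d^n+\rho g^n=\rho B^Te^n,\qquad e^{n+1}=e^n-\rho\alpha^{-1}BE^{n+1},\tag{3.5}$$
where $g^n=E^{n+1}+S_nE^{n+1}+k^n$.

The truncation is the projection onto a ball containing $u$. Hence $\|w^n-u\|\le\|E^n\|$ for both algorithms, and
$$\|k^n\|\le\Lambda\|E^n\|,\qquad \|S_n\|\le\begin{cases}R_*+\mathcal N\|E^n\|&\text{for Algorithm 1},\\ R_*&\text{for Algorithm 2}.\end{cases}\tag{3.6}$$

**Lemma 3.1.** *The Stokes start satisfies*
$$BE^0=0,\qquad \|E^0\|\le\min\{1,\Lambda\}U,\qquad \beta\|e^0\|_Q\le R_*U .$$

*Proof.* Let $f_0\in V_{\ker}$ represent $f$ on $V_{\ker}$. Both $u$ and $u^0$ lie in $V_{\ker}$ and satisfy $\|v\|^2=(f_0,v)$. They therefore lie on a sphere of diameter $\|f_0\|\le U$, so $\|E^0\|\le U$. Moreover,
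$$a_0(E^0,v)-b(v,e^0)=N(u;u,v)\quad\forall v\in V.$$
Taking $v=E^0$ gives $\|E^0\|\le\Lambda U$. Taking $v=B^Te^0$, which is orthogonal to $E^0$, gives $\|B^Te^0\|\le\omega U+\Lambda U$. ∎

For $0\le\theta\le1$, let
$$H_n=\eta\|E^n\|^2+\alpha\|e^n\|_Q^2+\theta\rho\,b(E^n,e^n).$$
We shall use the bounds
$$\rho|b(E^n,e^n)|\le\sqrt{\sigma\alpha}\,\|E^n\|\|e^n\|_Q,\qquad \rho^2\alpha^{-1}\|Bv\|_Q^2\le\sigma\|v\|^2.\tag{3.7}$$

**Lemma 3.2.** *For both algorithms,*
$$H_n-H_{n+1}=2\rho(g^n,E^{n+1})-\theta\rho(g^n,d^n)+(1-\theta)\Bigl(\eta\|d^n\|^2-\frac{\rho^2}{\alpha}\|BE^{n+1}\|_Q^2\Bigr).\tag{3.8}$$

*Proof.* Testing the first equation of (3.5) with $2E^{n+1}$ and squaring the second give
$$\eta\bigl(\|E^{n+1}\|^2-\|E^n\|^2+\|d^n\|^2\bigr)+2\rho(g^n,E^{n+1})=2\rho\,b(E^{n+1},e^n),$$
$$\alpha\|e^{n+1}\|_Q^2-\alpha\|e^n\|_Q^2=-2\rho\,b(E^{n+1},e^n)+\rho^2\alpha^{-1}\|BE^{n+1}\|_Q^2 .$$
Their sum is (3.8) for $\theta=0$. Also, by (3.5),
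$$\begin{aligned}\rho\,b(E^{n+1},e^{n+1})-\rho\,b(E^n,e^n)&=\rho\,b(d^n,e^n)-\rho^2\alpha^{-1}\|BE^{n+1}\|_Q^2\\&=\eta\|d^n\|^2+\rho(g^n,d^n)-\rho^2\alpha^{-1}\|BE^{n+1}\|_Q^2 .\end{aligned}$$
Subtracting $\theta$ times this identity proves the general case. ∎

The next lemma converts dissipation of the velocity error into geometric decay of both errors.

**Lemma 3.3.** *Let $0<\rho<2$, let $\|S_n\|\le R$ for all $n$, and put $Z=1+R+\Lambda$. Suppose that, for all $n$,*
$$c_1\mathcal E_n\le W_n\le c_2\mathcal E_n,\qquad W_n-W_{n+1}\ge\rho\varepsilon\|E^{n+1}\|^2,$$
*where $0<\varepsilon\le2c_1$. Then, with $c_3=c_2+\varepsilon(2\rho+1)/4$, estimate (1.5) holds for*
$$C=\frac{2c_3}{c_1},\qquad \gamma=1-\frac{\rho\varepsilon}{2c_3(2+\hat\alpha Z^2)} .$$

*Proof.* Let $B^\dagger=B^T(BB^T)^{-1}$. Then $\|B^\dagger\|\le1/\beta$, and $B^\dagger B$ is an orthogonal projection. Set $J_n=\eta\alpha(E^n,B^\dagger e^n)$. By (3.5) and Young's inequality,
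$$\begin{aligned}J_{n+1}-J_n&=\rho\alpha\|e^n\|_Q^2-\rho\alpha(g^n,B^\dagger e^n)-\eta\rho\|B^\dagger BE^{n+1}\|^2\\&\ge\tfrac12\rho\alpha\|e^n\|_Q^2-\tfrac12\rho\hat\alpha\|g^n\|^2-\rho\|E^{n+1}\|^2 .\end{aligned}$$
By (3.6), $\|g^n\|^2\le Z^2(\|E^{n+1}\|^2+\|E^n\|^2)$. Put
$$t=\frac{\varepsilon}{2+\hat\alpha Z^2},\qquad F_n=W_n+\frac{\rho\varepsilon}{2}\|E^n\|^2-tJ_n .$$
Since $\varepsilon-t\hat\alpha Z^2=2t$, we obtain
$$F_n-F_{n+1}\ge t\rho\|E^n\|^2+\tfrac12t\rho\alpha\|e^n\|_Q^2\ge\tfrac12t\rho\,\mathcal E_n .$$
Finally, $t|J_n|\le\frac12t\sqrt{\hat\alpha}\,\mathcal E_n\le\frac14\varepsilon\mathcal E_n$, so $\frac12c_1\mathcal E_n\le F_n\le c_3\mathcal E_n$. Thus $F_{n+1}\le\gamma F_n$, and (1.5) follows. ∎

To reach the exact region, we must choose $\theta$ optimally.

**Lemma 3.4.** *Let $\rho<1$, $\Lambda<1$ and $R>0$. There is $\lambda>0$ such that the numbers*
$$c=\frac{\rho+4\eta\lambda}{4\eta\lambda^2},\qquad r=|1+iR-c|,\qquad\theta=\frac{4\eta\lambda}{\rho+4\eta\lambda}$$
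*satisfy*
$$4\eta\lambda^2\bigl(c^2-(r+\Lambda)^2\bigr)=\Sigma(R),\qquad \theta^2\Sigma(R)\le\frac{4\eta}{1+R^2}.\tag{3.9}$$

*Proof.* For $\lambda>0$, consider
$$\Phi(\lambda,\zeta)=2(\rho+4\eta\lambda)\operatorname{Re}\zeta-4\eta\lambda^2|\zeta|^2=4\eta\lambda^2\bigl(c^2-|\zeta-c|^2\bigr).$$
For fixed $\zeta\in\mathcal D_R$, its maximum is $\Psi(\zeta)$, attained at its only critical point $\lambda=\operatorname{Re}\zeta/|\zeta|^2$. For fixed $\lambda$, its minimum over $\mathcal D_R$ is attained at a point farthest from $c$, namely
$$\zeta_\lambda=1+iR+\Lambda(1+iR-c)/r .$$
This minimum is the smooth function $\phi(\lambda)=4\eta\lambda^2(c^2-(r+\Lambda)^2)$.

The first expression for $\Phi$ shows that $\phi(0^+)=2\rho(1-\Lambda)$, that $\phi(\lambda)>\phi(0^+)$ for small $\lambda$, and that $\phi(\lambda)\to-\infty$ as $\lambda\to\infty$. Fix a maximizer $\lambda>0$ of $\phi$, and write $\zeta_\lambda=X+iY$. The function $\Phi(\cdot,\zeta_\lambda)$ lies above $\phi$ and touches it at $\lambda$, so its derivative vanishes there. Hence $\lambda=X/|\zeta_\lambda|^2$ and $\phi(\lambda)=\Psi(\zeta_\lambda)\ge\Sigma(R)$. Conversely, $\Phi\le\Psi$ gives $\phi(\lambda)\le\Sigma(R)$. This proves the first assertion and shows that $\zeta_\lambda$ minimizes $\Psi$.

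We have $Y\ge R$. Also $X\le1$, since otherwise $2-X+iY\in\mathcal D_R$ would give a smaller value of $\Psi$. As $\Sigma(R)=X(2\rho+4\eta\lambda)$,
$$\theta^2\Sigma(R)=4\eta\lambda X\,\frac{4\eta\lambda(2\rho+4\eta\lambda)}{(\rho+4\eta\lambda)^2}\le\frac{4\eta X^2}{X^2+Y^2}\le\frac{4\eta}{1+R^2}.\qquad∎$$

### 3.3 Convergence rate analysis

For $\rho<1$, set
$$R_0=R_*+\Lambda\sqrt{(1+R_*^2)(1+\hat\alpha/\eta)} .$$
For $\rho\ge1$, set $R_0=R_*$.

**Theorem 3.1.** *Let $\Lambda<1$. Estimate (1.5) holds in each of the following cases:*

*(a) for Algorithm 2 with any initial pair, if $\sigma<\Sigma(R_*)$;*

*(b) for Algorithm 1 with any initial pair satisfying $\mathcal N^2\mathcal E_0\le\varepsilon_0$, if $\sigma<\Sigma(R_*)$;*

*(c) for Algorithm 1 with the Stokes start, if $\sigma<\Sigma(R_0)$.*

*The constants $C$, $\gamma$ and $\varepsilon_0>0$ depend only on $\rho,\alpha,\Lambda,\omega,\alpha_2,\beta$.*

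*Proof.* First let $\rho<1$. Take $R>0$ with $\sigma<\Sigma(R)$, and choose $\lambda,c,r,\theta$ by Lemma 3.4. Note that $\rho/(1-\theta)=\rho+4\eta\lambda$ and $\theta\rho/(1-\theta)=4\eta\lambda$. Moreover,
$$\eta\|d^n\|^2-4\eta\lambda(g^n,d^n)\ge-4\eta\lambda^2\|g^n\|^2 .$$
Thus (3.7) and (3.8) give
$$\begin{aligned}\frac{H_n-H_{n+1}}{1-\theta}&\ge2(\rho+4\eta\lambda)(g^n,E^{n+1})-4\eta\lambda^2\|g^n\|^2-\sigma\|E^{n+1}\|^2\\&=4\eta\lambda^2\bigl(c^2\|E^{n+1}\|^2-\|g^n-cE^{n+1}\|^2\bigr)-\sigma\|E^{n+1}\|^2 .\end{aligned}$$

Suppose $\|S_n\|\le R$. Since $S_n$ is skew, $\|(1-c)I+S_n\|\le r$. By (3.6),
$$\|g^n-cE^{n+1}\|^2\le\bigl(r\|E^{n+1}\|+\Lambda\|E^n\|\bigr)^2\le(r+\Lambda)\bigl(r\|E^{n+1}\|^2+\Lambda\|E^n\|^2\bigr).$$
Put $\tau=4(1-\theta)\eta\lambda^2\Lambda(r+\Lambda)$ and $W_n=H_n+\tau\|E^n\|^2$. The first part of (3.9) now yields
$$W_n-W_{n+1}\ge(1-\theta)\bigl(\Sigma(R)-\sigma\bigr)\|E^{n+1}\|^2\quad\text{whenever }\|S_n\|\le R.\tag{3.10}$$
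The second part gives $\theta^2\sigma/4\le\eta/(1+R^2)<\eta$. By (3.7), $W_n$ is therefore equivalent to $\mathcal E_n$, and
$$W_n\ge\Bigl(\eta+\tau-\frac{\theta^2\sigma}{4}\Bigr)\|E^n\|^2\ge\frac{\eta+\tau}{1+R^{-2}}\|E^n\|^2.\tag{3.11}$$
By Lemma 3.3, with $\varepsilon$ sufficiently small, it remains to show that $\|S_n\|\le R$ for all $n$.

In case (a), this holds with $R=R_*$. For Algorithm 1, take $R>R_*$ and suppose that
$$\mathcal N^2(1+R^{-2})\frac{W_0}{\eta+\tau}\le(R-R_*)^2.\tag{3.12}$$
If $W_n\le W_0$, then (3.6) and (3.11) give $\|S_n\|\le R$, and (3.10) gives $W_{n+1}\le W_0$. The required bound follows by induction.

In case (b), continuity provides $R>R_*$ with $\sigma<\Sigma(R)$, and (3.12) holds for small $\varepsilon_0$. In case (c), take $R=R_0$. Lemma 3.1 gives $b(E^0,e^0)=0$ and
$$\frac{W_0}{\eta+\tau}\le\|E^0\|^2+\frac\alpha\eta\|e^0\|_Q^2\le R_*^2U^2\Bigl(1+\frac{\hat\alpha}{\eta}\Bigr).$$
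Since $R_*^2(1+R_0^{-2})\le1+R_*^2$, this implies (3.12).

Now let $\rho\ge1$. The hypothesis reads $\sigma<2(2-\rho-\rho\Lambda)$ and forces $\rho<2$. Use (3.8) with $\theta=0$, together with
$$2(g^n,E^{n+1})\ge(2-\Lambda)\|E^{n+1}\|^2-\Lambda\|E^n\|^2,\qquad\|d^n\|^2\le2\|E^{n+1}\|^2+2\|E^n\|^2 .$$
For $W_n=(\rho\Lambda-\eta)\|E^n\|^2+\alpha\|e^n\|_Q^2$, we obtain
$$W_n-W_{n+1}\ge\bigl(2(2-\rho-\rho\Lambda)-\sigma\bigr)\|E^{n+1}\|^2,$$
whatever the size of $S_n$. For Algorithm 1, this bounds $\|S_n\|$ in terms of $\mathcal N^2\mathcal E_0$, which Lemma 3.1 controls in case (c). Lemma 3.3 completes the proof. ∎

**Remark 3.1.** By (3.4), part (c) strictly enlarges the region (1.6) for every $\rho<1$. If $\omega=0$, the set $\mathcal D_{R_*}$ lies in the sector $|\arg\zeta|\le2\arctan\Lambda$. Hence, for $\rho<1$,
$$\Sigma(R_*)\ge2\rho(1-\Lambda)+4(1-\rho)\Bigl(\frac{1-\Lambda^2}{1+\Lambda^2}\Bigr)^2 .$$
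For $\Lambda=0.5$ and $\rho=0.1$, condition (1.6) requires $\sigma<0.1$, while parts (a) and (b) admit every $\sigma\le1.39$.

The next theorem allows large data and gives an explicit rate.

**Theorem 3.2.** *Let problem P have an energy stable solution, with $\Lambda$ arbitrary, and put $L=1+\omega+6\Lambda$.*

*(a) If $\alpha\le\beta^2/L^2$ and $\sigma\le\delta^2/(9L^2)$, then Algorithm 1 with the Stokes start satisfies*
$$\mathcal E_n\le7\,(1-\rho\delta/10)^n\,\mathcal E_0 .$$
*In particular,*
$$\alpha=\frac{\beta^2}{L^2},\quad\rho=\frac{\delta}{3\kappa L^2}\qquad\Longrightarrow\qquad\mathcal E_n\le7\Bigl(1-\frac{\delta^2}{30\kappa L^2}\Bigr)^n\mathcal E_0.\tag{3.13}$$
*If $\mu=\Lambda<1$, the same estimates hold for Algorithm 2 with any initial pair.*

*(b) If $\rho<1$ and $\sigma<2\rho\delta-\rho^2\Lambda^2/(1-\rho)$, then Algorithm 1 satisfies (1.5) for every initial pair. Here the constants may also depend on $\delta$ and $\mathcal N^2\mathcal E_0$.*

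*Proof.* For Algorithm 1,
$$(k^n,E^{n+1})=N(E^{n+1};u,E^{n+1})-N(d^n;u,E^{n+1}).$$
Hence (2.1) gives
$$(g^n,E^{n+1})\ge\delta\|E^{n+1}\|^2-\Lambda\|E^{n+1}\|\|d^n\|.\tag{3.14}$$
For Algorithm 2 with $\mu=\Lambda$, the same inequality follows from (3.6).

(a) The hypotheses give $\rho=\sqrt{\sigma\alpha}/\alpha_2\le\delta/(3\kappa L^2)\le\frac13$ and $\sqrt\sigma\le\frac13$. Choose $\theta=1-\rho L^2/\delta\in[\frac23,1)$. By (3.7),
$$\tfrac12\mathcal E_n\le H_n\le\tfrac76\mathcal E_n .$$
Suppose $\|S_n\|\le R:=\omega+3\Lambda$. Then $\|g^n\|\le(L-2\Lambda)\|E^{n+1}\|+\Lambda\|d^n\|$, and (3.8) and (3.14) yield
$$\begin{aligned}H_n-H_{n+1}\ge{}&\bigl(2\rho\delta-(1-\theta)\sigma\bigr)\|E^{n+1}\|^2-\rho L\|E^{n+1}\|\|d^n\|\\&+\bigl((1-\theta)\eta-\rho\Lambda\bigr)\|d^n\|^2 .\end{aligned}$$
Here $(1-\theta)\sigma\le\rho\delta/9$. Since $\eta\ge\frac23$ and $\Lambda\le L^2/(6\delta)$, the coefficient of $\|d^n\|^2$ is at least $\rho L^2/(2\delta)$. Young's inequality gives
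$$\rho L\|E^{n+1}\|\|d^n\|\le\frac{\rho\delta}{2}\|E^{n+1}\|^2+\frac{\rho L^2}{2\delta}\|d^n\|^2 .$$
Consequently,
$$H_n-H_{n+1}\ge\rho\delta\|E^{n+1}\|^2\quad\text{whenever }\|S_n\|\le R.\tag{3.15}$$

The bound on $S_n$ is automatic for Algorithm 2. For Algorithm 1, Lemma 3.1 gives $H_0\le\mathcal E_0\le U^2+\hat\alpha R_*^2U^2\le2U^2$. If $H_n\le2U^2$, then $\|E^n\|\le2U$, so $\|S_n\|\le R$ by (3.6), and $H_{n+1}\le2U^2$ by (3.15). Thus (3.15) applies at every step.

Apply Lemma 3.3 with $W_n=H_n$, $c_1=\frac12$, $c_2=\frac76$ and $\varepsilon=\delta$. Since $c_3\le\frac{19}{12}$ and $\hat\alpha Z^2\le1$, we get $C\le\frac{19}3$ and $\gamma\le1-\frac2{19}\rho\delta$. The parameters in (3.13) give equality in both hypotheses.

(b) Take $\theta=0$. By (3.8), (3.14) and Young's inequality,
$$H_n-H_{n+1}\ge\bigl(2\rho\delta-\rho^2\Lambda^2/\eta-\sigma\bigr)\|E^{n+1}\|^2 .$$
Thus $\eta\|E^n\|^2\le H_0$, which bounds $\|S_n\|$, and Lemma 3.3 applies. ∎

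**Remark 3.2.** Part (b) extends to the grad-div schemes of [10, 14]. Let $G$ be a bounded, symmetric, positive semidefinite operator. Add $(Gu,v)$ to the left side of (1.1) and $(Gu^{n+1},v)$ to that of (3.1), and assume (2.1) for the solution of the resulting problem. Then $g^n$ gains the term $GE^{n+1}$, identity (3.8) is unchanged, and Lemma 3.3 holds with $Z+\|G\|$ in place of $Z$. If $2(Gv,v)\ge\rho\alpha^{-1}\|Bv\|_Q^2$ for all $v$, the new term absorbs the last term of (3.8). The proof of (b) then gives geometric convergence from every initial pair whenever $\rho\Lambda^2<2\delta(1-\rho)$.

## 4 Sharpness of the estimates

Fix $\omega,\alpha_2,\beta$ and $0<\mu\le\Lambda$, allowing $\mu\ge1$. Let $\mathcal C$ be the class of all problems P that satisfy (1.3)-(1.4) with $\mathcal NU=\Lambda$ and have a unique solution obeying inequality (2.1).

For either algorithm with the Stokes start, let $\gamma_*=\gamma_*(\rho,\alpha)$ be the infimum of all $\gamma>0$ for which $\mathcal E_n\le C\gamma^n\mathcal E_0$ holds throughout $\mathcal C$, with one constant $C$.

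**Lemma 4.1.** *Let $s\in[-R_*,R_*]$, $|k|\le\Lambda$, $\operatorname{Re}k\ge-\mu$ and $\hat\sigma\in\{\sigma,\sigma/\kappa^2\}$. For both algorithms, every root of*
$$P(z)=\bigl((1+i\rho s)z-\eta+\rho k\bigr)(z-1)+\hat\sigma z$$
*satisfies $|z|^2\le\gamma_*$. This remains true if $\mathcal C$ is restricted to problems with $\mathcal N^2\mathcal E_0\le\varepsilon_0$, for any $\varepsilon_0>0$.*

*Proof.* Regard $V=\mathbb R\times\mathbb C$ and $Q=\mathbb C$ as real Euclidean spaces, and write $v=(v_0,v_1)$. Split $s=s_1+s_2$ with $|s_1|\le\Lambda$ and $|s_2|\le\omega$. Choose $\hat b\in\{\alpha_2,\beta\}$ with $\hat\sigma=\rho^2\hat b^2/\alpha$. For $\epsilon>0$, put $c_\epsilon=\mu/(\mu+\epsilon)$ and define
$$a_t(v,w)=s_2\operatorname{Re}(iv_1\bar w_1),\qquad Bv=\hat bv_1,\qquad\langle f,v\rangle=v_0,$$
$$N(y;v,w)=c_\epsilon\operatorname{Re}\Bigl[is_1y_0v_1\bar w_1+(ky_1+\epsilon y_0)\overline{(v_0w_1-w_0v_1)}\Bigr].\tag{4.1}$$
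For fixed $y$, this is a skew form on $\mathbb R^3$, with norm
$$c_\epsilon\bigl(s_1^2y_0^2+|ky_1+\epsilon y_0|^2\bigr)^{1/2}\le c_\epsilon(\Lambda+\epsilon)\|y\|\le\Lambda\|y\| .$$
We may therefore take $\mathcal N=\Lambda$ and $U=1$. The unique solution is $u=(1,0)$, $p=c_\epsilon\epsilon/\hat b$, and
$$N(v;u,v)=c_\epsilon\operatorname{Re}\bigl[(kv_1+\epsilon v_0)\bar v_1\bigr]\ge-\mu\|v\|^2 .$$
So the problem belongs to $\mathcal C$. Its Stokes start is $u^0=u$, $p^0=0$, and $\mathcal E_0\to0$ as $\epsilon\to0$.

Write (3.5) as
$$(I+\rho S_n)E^{n+1}=\eta E^n-\rho k^n+\rho B^Te^n .$$
Since $\|(I+\rho S_n)^{-1}\|\le1$, the errors are $O(\epsilon)$ for each fixed $n$. For both algorithms $w^n=(1+O(\epsilon))u^n$, whence
$$k^n=(0,kE_1^n)+O(\epsilon^2),\qquad S_nE^{n+1}=(0,isE_1^{n+1})+O(\epsilon^2).$$
By induction, $E^n/e^0\to(0,x_n)$ and $e^n/e^0\to y_n$ as $\epsilon\to0$, where $(x_0,y_0)=(0,1)$ and
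$$(1+i\rho s)x_{n+1}=(\eta-\rho k)x_n+\rho\hat by_n,\qquad y_{n+1}=y_n-\rho\alpha^{-1}\hat bx_{n+1}.$$
The eigenvalues of this recursion are the roots of $P$. A uniform estimate with factor $\gamma$ passes to the limit and gives $(x_n,y_n)=O(\gamma^{n/2})$. As $x_1\ne0$, the first two iterates span $\mathbb C^2$. Hence every eigenvalue satisfies $|z|^2\le\gamma$. ∎

**Lemma 4.2.** *Let $\hat\sigma>0$. If both roots of $P$ lie in the open unit disc, then*
$$\hat\sigma\,|1+k-is|^2<2\operatorname{Re}(1+k)\Bigl[2\operatorname{Re}(1+k)+\rho\bigl(s^2-|1+k|^2\bigr)\Bigr].\tag{4.2}$$
*If $P$ has a root on the unit circle, the two sides are equal.*

*Proof.* Write $P=\pi_2z^2+\pi_1z+\pi_0$, and put $D=|\pi_2|^2-|\pi_0|^2$ and $T=\bar\pi_2\pi_1-\pi_0\bar\pi_1$. By the Schur-Cohn criterion [12], both roots lie in the open disc if and only if $|T|<D$. For $|z|=1$ we have
$$\bar\pi_2P(z)-\pi_0z^2\overline{P(z)}=z(Dz+T),$$
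so a root on the circle gives $|T|=|D|$. Here
$$T=\hat\sigma\rho(1+k-is)-D,\qquad D=\rho\bigl[2\operatorname{Re}(1+k)+\rho(s^2-|1+k|^2)\bigr].$$
Expanding $|T|^2-D^2$ proves both assertions. ∎

**Theorem 4.1.** *Let $\mu=\Lambda<1$. If $\sigma\ge\Sigma(R_*)$, then $\gamma_*\ge1$ for both algorithms, even on problems whose Stokes start is arbitrarily close to the solution. Hence the condition in Theorem 3.1(a) and (b) is necessary as well as sufficient.*

*Proof.* By Lemmas 4.1 and 4.2, it suffices to violate (4.2) with $\hat\sigma=\sigma$.

If $\rho\ge1$, take $s=0$ and $k=\Lambda$. Then (4.2) reads $\sigma<2(2-\rho-\rho\Lambda)=\Sigma(R_*)$, which is false.

If $\rho<1$, let $\zeta=1+is+k'$ minimize $\Psi$ on $\mathcal D_{R_*}$, with $|s|\le R_*$ and $|k'|\le\Lambda$. Put $z=-\bar\zeta/\zeta$ and $k=k'z$. Then $|z|=1$ and $1-z=2\operatorname{Re}\zeta/\zeta$. Therefore
$$\bar zP(z)=\hat\sigma-\eta|1-z|^2-\rho\zeta(1-z)=\hat\sigma-\Psi(\zeta).\tag{4.3}$$
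By Lemma 4.2, the two sides of (4.2) agree when $\hat\sigma=\Sigma(R_*)$. So (4.2) fails for every $\hat\sigma\ge\Sigma(R_*)$. ∎

**Theorem 4.2.** *The following statements hold for both algorithms and all $\rho,\alpha>0$. If $\mu\ge1$, then $\gamma_*\ge1$. If $\mu<1$ and $\ell^2=\delta^2+R_*^2$, then*
$$1-\gamma_*\le\min\Bigl\{\rho\delta,\ \frac{4\delta\sigma}{\rho\kappa^2\ell^2},\ \frac{10\delta^2}{\kappa\ell^2}\Bigr\}.\tag{4.4}$$

*Proof.* Take $k=-\mu$ throughout. For $s=0$, the product of the roots of $P$ is $1-\rho(1-\mu)$. This proves the claim for $\mu\ge1$ and the first bound in (4.4). We may now assume that $\mu<1$ and $\Gamma:=1-\gamma_*>0$.

Take $s=R_*$ and $\hat\sigma=\sigma/\kappa^2$. The roots $z_1,z_2$ satisfy
$$\sum_j\frac1{1-z_j}=\frac{P'(1)}{P(1)}=1+\frac{\rho(\delta+iR_*)}{\hat\sigma}.$$
Since $2\operatorname{Re}(1-z)^{-1}-1=(1-|z|^2)/|1-z|^2$, it follows that
$$\frac{2\rho\delta}{\hat\sigma}=\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}\ge\frac\Gamma2\Bigl|\sum_j\frac1{1-z_j}\Bigr|^2\ge\frac{\Gamma\rho^2\ell^2}{2\hat\sigma^2}.$$
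This is the second bound.

Finally, take $s=R_*$ and $\hat\sigma=\sigma$. Inequality (4.2) gives $\sigma\le4\delta^2/\ell^2+2\rho\delta$. Insert this into the second bound and use $1/\rho\le\delta/\Gamma$. With $\chi=\delta^2/(\kappa\ell^2)$, we get $\Gamma\le16\chi^2/\Gamma+8\chi$. Hence $\Gamma\le(4+\sqrt{32})\chi<10\chi$. ∎

Since $1\le\delta+\Lambda$, we have $L\le\delta+7R_*\le\sqrt{50}\,\ell$. Theorems 3.2 and 4.2 thus give the following result.

**Corollary 4.1.** *For Algorithm 1 with the Stokes start and $\mu<1$,*
$$\frac{\delta^2}{30\,\kappa L^2}\le\sup_{\rho,\alpha>0}(1-\gamma_*)\le\frac{500\,\delta^2}{\kappa L^2}.$$
*Parameters with $\sigma\le2\rho$ give $1-\gamma_*\le8\delta/(\kappa^2\ell^2)$. If $\mu=\Lambda$, those satisfying (1.6) give $1-\gamma_*\le8\delta^2/(\kappa^2\ell^2)$.*

**Remark 4.1.** The truncation cannot be dropped from Theorem 3.1(a). Let $\rho<1$ and $\sigma>2\rho$. The function $\Psi$ takes every value above $2\rho$ on the half-plane $\operatorname{Re}\zeta>1$, so choose such a $\zeta$ with $\Psi(\zeta)=\sigma$. Put
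$$z=-\bar\zeta/\zeta,\qquad\xi=|\zeta-1|/\mathcal N,\qquad k=z(\zeta-1)/\xi,\qquad A^2=\xi^2/\operatorname{Re}(\zeta-1).$$
Use the model (4.1) with $\epsilon=s_1=s_2=0$, $\hat b=\alpha_2$ and $f=0$. Its solution is zero, and $\Lambda$ may be taken arbitrarily small. The computation in (4.3) shows that
$$u^n=(\xi,Az^n),\qquad p^n=\frac{\rho\alpha_2Az^{n+1}}{\alpha(1-z)}$$
is an orbit of Algorithm 1. It does not converge.

**Remark 4.2.** For nonsymmetric $a_0$, the scheme in [8] uses the whole form $a_0$ in the relaxation term. That version cannot attain (3.13) for large $\kappa$. Take $N=0$, $V=Q=\mathbb C$ and $a_0(v,w)=\operatorname{Re}((1+i\omega)v\bar w)$ with $\omega>0$. The characteristic polynomial is
$$(z-\eta)(z-1)+\frac{\hat\sigma z}{1+i\omega}.$$
For $\rho\le1$, two roots in the open unit disc with product $\eta$ satisfy $|\operatorname{Im}(z_1+z_2)|<\rho$. Stability at $\hat\sigma=\sigma$ therefore forces $\sigma/\rho<(1+\omega^2)/\omega$. At $\hat\sigma=\sigma/\kappa^2$ we have $\sum_j(1-z_j)^{-1}=1+\rho(1+i\omega)/\hat\sigma$, so one root lies within $2\sqrt{1+\omega^2}/(\omega\kappa^2)$ of $1$.

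## 5 Some applications

### 5.1 The discrete problems of Du and Huang

The mixed MHD discretization, the variational multiscale method and the defect step of the defect-correction method in [8, Section 4] all have a symmetric form $a_0$. Theorems 3.1 and 3.2 therefore apply with $\omega=0$. Their constants are independent of the mesh whenever the bounds (1.3), (1.4) and (2.1) are.

### 5.2 The steady Navier-Stokes equations

Let $V$ be $H_0^1(\Omega)^d$, $d\le3$, or a conforming finite element subspace. Take $a_0(u,v)=\nu\int_\Omega\nabla u:\nabla v$ and the skew-symmetrized convection form. We may take $\kappa$ to be the reciprocal of the usual inf-sup constant. On elongated channels this reciprocal grows in proportion to the aspect ratio [6]. Thus, for fixed $\delta$ and $L$, the iteration count given by (3.13) is linear in that ratio.

Integration by parts gives
$$N(v;u,v)=-\int_\Omega(v\cdot\nabla)v\cdot u-\frac12\int_\Omega(\operatorname{div}v)\,u\cdot v .$$
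If $\|v\|_{L^6}\le C_S\|\nabla v\|_{L^2}$, then (2.1) holds with $\mu=\frac32C_S\nu^{-1}\|u\|_{L^3}$. Theorem 3.2 consequently applies whenever $\|u\|_{L^3}<2\nu/(3C_S)$. In the continuous problem, this includes rapidly oscillating flows with arbitrarily large $\|\nabla u\|_{L^2}$, and hence arbitrarily large $\Lambda$.

### 5.3 Energy stability on the kernel

The classical energy criterion involves only divergence-free perturbations. It suffices after a consistent augmentation.

**Corollary 5.1.** *Suppose a solution satisfies (2.1) on $V_{\ker}$ with a constant $\mu_0\in[0,1)$. Replace $a_0(v,w)$ by $a_0(v,w)+\vartheta(Bv,Bw)_Q$, where*
$$\vartheta\beta^2\ge2\Lambda+\frac{4\Lambda^2}{1-\mu_0}.$$
*Then the solution is unchanged, and Theorem 3.2 applies to the new problem with $\delta=(1-\mu_0)/2$.*

*Proof.* The added term vanishes if either argument lies in $V_{\ker}$. The new energy norm is equivalent to the old one and at least as large. So $\mathcal N,U,\omega$ remain admissible, and (1.4) holds with new values of $\alpha_2$ and $\beta$.

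Decompose $v=v'+v''$ with $v'\in V_{\ker}$ and $v''\perp V_{\ker}$. In the old norm and constants, $\|Bv\|_Q\ge\beta\|v''\|$, and
$$\begin{aligned}-N(v;u,v)&\le\mu_0\|v'\|^2+2\Lambda\|v'\|\|v''\|+\Lambda\|v''\|^2\\&\le\frac{1+\mu_0}2\|v'\|^2+\Bigl(\Lambda+\frac{2\Lambda^2}{1-\mu_0}\Bigr)\|v''\|^2\\&\le\frac{1+\mu_0}2\bigl(\|v\|^2+\vartheta\|Bv\|_Q^2\bigr).\qquad∎\end{aligned}$$

## 6 Conclusions

For small data, $\sigma<\Sigma(R_*)$ is the exact condition for uniform geometric convergence of Algorithm 1 near the solution, and of Algorithm 2 from every initial pair. For energy stable solutions with data of any size, Algorithm 1 with the Stokes start and the parameters (3.13) reduces $\mathcal E_n$ by a factor $\varepsilon$ in $O(\kappa L^2\delta^{-2}\log(7/\varepsilon))$ steps. This worst-case rate is optimal over the two parameters, up to an absolute constant.

One gap remains for small data. For Algorithm 1 with the Stokes start and $\rho<1$, Theorems 3.1 and 4.1 do not decide the range $\Sigma(R_0)\le\sigma<\Sigma(R_*)$.

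## References

[1] L. Badea, Convergence of the linearized Uzawa and Arrow-Hurwicz methods for saddle point problems perturbed by a Navier-Stokes type operator, arXiv:2612.23198, 2026.

[2] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math., 102 (2005), 1-38.

[3] J. P. Bailey, G. Gidel and G. Piliouras, Finite regret and cycles with fixed step-size via alternating gradient descent-ascent, Proceedings of the Conference on Learning Theory, 2020.

[4] T. Caraballo, J. Real and P. E. Kloeden, Unique strong solutions and V-attractors of a three dimensional system of globally modified Navier-Stokes equations, Adv. Nonlinear Stud., 6 (2006), 411-436.

[5] P. Chen, J. Huang and H. Sheng, Solving steady incompressible Navier-Stokes equations by the Arrow-Hurwicz method, J. Comput. Appl. Math., 311 (2017), 100-114.

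[6] E. V. Chizhonkov and M. A. Olshanskii, On the domain geometry dependence of the LBB condition, M2AN Math. Model. Numer. Anal., 34 (2000), 935-951.

[7] J. Dolbeault, C. Mouhot and C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, Trans. Amer. Math. Soc., 367 (2015), 3807-3828.

[8] B. Du and J. Huang, The generalized Arrow-Hurwicz method with applications to fluid computation, Commun. Comput. Phys., 25 (2019), 752-780.

[9] S. Ergen, M. Ağgül and M. Türkyılmazoğlu, Accelerating the improved Arrow-Hurwicz iteration via the Anderson algorithm for steady-state Navier-Stokes equations, arXiv:2609.01288, 2026.

[10] P. G. Geredeli, L. G. Rebholz, D. Vargun and A. Zytoon, Improved convergence of the Arrow-Hurwicz iteration for the Navier-Stokes equation via grad-div stabilization and Anderson acceleration, arXiv:2203.01534, 2022.

[11] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., 26 (2016), 57-95.

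[12] J. J. H. Miller, On the location of zeros of certain classes of polynomials with applications to numerical analysis, J. Inst. Math. Appl., 8 (1971), 397-406.

[13] J. Serrin, On the stability of viscous fluid motions, Arch. Rational Mech. Anal., 3 (1959), 1-13.

[14] A. Takhirov, A. Çıbık, F. G. Eroglu and S. Kaya, An improved Arrow-Hurwicz method for the steady-state Navier-Stokes equations, J. Sci. Comput., 96 (2023), doi:10.1007/s10915-023-02277-4.

[15] R. Temam, Navier-Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.

[16] G. Zhang, Y. Wang, L. Lessard and R. Grosse, Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization, arXiv:2102.09468, 2021.
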